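# A Dimension-Free Kellogg Theorem for $P_*(\kappa)$-Matrices and the Sector of Analyticity of the Central Path

Claude

*Autonomous unpublished manuscript*

*We determine how far the Newton matrix and the central path of a $P_*(\kappa)$-linear complementarity problem extend into the complex domain. For a $P_*(\kappa)$-matrix $M$ of any order, we prove that $M+D$ is nonsingular whenever $D$ is a nonsingular complex diagonal matrix whose entries have arguments of modulus at most $c(1+\kappa)^{-1/4}/\ln^2(2+\kappa)$, where $c>0$ is an absolute constant. Thus the nonzero eigenvalues of $M$ avoid a sector of this half-angle around the negative real axis. The exponent $1/4$ is optimal. We also prove that the central path of a strictly feasible $P_*(\kappa)$-problem of order $n$ is holomorphic in a sector of half-angle $c/\sqrt{(1+\kappa)n}$, which is optimal up to the constant for $n\ge2$. These results bound the derivatives of all orders used in arc search, and they give the range over which one factorization can be reused by iterative refinement.*

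**Keywords:** *Linear complementarity problem, Handicap, Kellogg's theorem, Central path, Arc search.*

## 1. Introduction

Kojima et al. [8] extended interior point methods from monotone linear complementarity problems (LCPs) to $P_*(\kappa)$-LCPs. Their method, like most of its successors, reduces the duality gap by a constant factor in $O((1+\kappa)\sqrt n)$ iterations. Recently, Ma, Végh and Vladu [9] obtained the alternative bound $O(n^{9/8}\sqrt{1+\kappa})$. They also characterized the handicap by the norms of the inverses of the scaled Newton matrices, whose supremum has order $\sqrt{1+\kappa}$. E.-Nagy and Végh [3] studied how far the handicap can be reduced by rescaling.

Higher-order methods replace the Newton line by an arc built from derivatives of the central path. Gurtuna et al. [4] used Taylor polynomials. Kheirfam and Chitsaz [7] used the ellipses of Yang [13] in the wide neighborhood of Ai and Zhang [1]. The growth of the derivatives is governed by the complex singularities of the path. Analyticity of the path is well known [12], but the usual recursive estimates guarantee a relative radius of convergence only of order $1/((1+\kappa)\sqrt n)$. The obstacle is that the $P_*(\kappa)$ inequality concerns real vectors, whereas continuation of the path involves the matrix $M+D$ with a complex diagonal $D$.

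The classical result on such matrices is due to Kellogg [6]. If a real matrix of order $n\ge2$ has nonnegative principal minors, then its nonzero eigenvalues satisfy $|\arg\lambda|\le\pi-\pi/n$. For $P_*(\kappa)$-matrices, the norm bound on the inverse Newton matrix excludes a sector of half-angle $\Omega((1+\kappa)^{-1/2})$ in every dimension. We know of no better dimension-free bound. For monotone matrices, zero-free sectors of the principal minor polynomial were used by Alimohammadi et al. [2] to sample nonsymmetric determinantal processes.

Motivated by the derivative estimates in [7], we determine both sectors.

1. The sector in which $M+D$ is nonsingular for every $P_*(\kappa)$-matrix has half-angle of order $(1+\kappa)^{-1/4}$, up to a factor $\ln^2(2+\kappa)$ (Theorems 1 and 3). In particular, the spectral radius of the inverse Newton matrix is at most about the square root of its worst-case norm.
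2. The sector in which the central path of every strictly feasible $P_*(\kappa)$-LCP of order $n\ge2$ is holomorphic has half-angle $\Theta(1/\sqrt{(1+\kappa)n})$ (Corollary 2 and Theorem 4).

A complex vector describes an ellipse of real vectors, and our proofs apply the $P_*(\kappa)$ inequality at random points of sums of such ellipses. A single ellipse gives the exponent $1/3$. The exponent $1/4$ comes from coupling random solutions for $M$ with random solutions for $M^T$. The use of noise resembles dither in control theory [14], and the interpolation step in Lemma 6 is modeled on theorems about separately analytic functions [11].

Section 2 fixes the notation. Section 3 develops the averaging inequalities. Section 4 analyzes the Newton matrix and the central path. Section 5 gives the extremal examples, and Section 6 contains concluding remarks.

## 2. Preliminaries

Products, quotients, moduli, roots and inequalities of vectors are componentwise. We write $e$ for the all-ones vector, $v^+=\max\{v,0\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. For a diagonal matrix $Z$, a bound on $|Z|$ refers to its diagonal entries. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences unless they carry a subscript.

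A matrix $M\in\mathbb R^{n\times n}$ is a $P_*(\kappa)$-matrix, where $\kappa\ge0$, if

$$u^TMu+4\kappa\sum_i\big(u_i(Mu)_i\big)^+\ge0\qquad\text{for all }u\in\mathbb R^n. \tag{1}$$

The least such $\kappa$ is the handicap. Property (1) is preserved when $M$ is replaced by $DMD$ with $D$ positive diagonal.

The LCP asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$. A point $z=(x,s)$ is strictly feasible if $s=Mx+q$ and $x,s>0$. If such a point exists, then for each $\mu>0$ exactly one strictly feasible point satisfies $xs=\mu e$ [8]. These points form the central path. As in [7], we use the local norm

$$\|(u,v)\|_z^2=\|\sqrt{s/x}\,u\|^2+\|\sqrt{x/s}\,v\|^2 .$$

By (1), $I+M$ is nonsingular. We work with the Cayley transform, a standard tool for $P$-matrices [10], and put

$$R=(I-M)(I+M)^{-1},\qquad K=4\sqrt{1+\kappa}.$$

Throughout, $T$ denotes either $R$ or $R^T$. If $Z$ is complex diagonal and $I-TZ$ is nonsingular, we set $T_Z=(I-TZ)^{-1}T$. Then $y=T_Zb$ is the unique solution of $y=T(Zy+b)$. The matrices $R_Z$ and $(R^T)_Z$ exist simultaneously and are transposes of each other.

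The following lemma is a convenient form of the known bound on Newton matrices [8, 9].

**Lemma 1.** If $\Sigma$ is real diagonal and $|\Sigma|\le\frac12$, then $T_\Sigma$ exists and $\|T_\Sigma\|\le K$. Moreover, for $p\in\mathbb R^n$ and $y=Tp$,

$$\|y\|\le K\,\big\|(|p|-\tfrac12|y|)^+\big\|. \tag{2}$$

**Proof.** Put $d=(|p|-\frac12|y|)^+$. First let $T=R$ and $u=(I+M)^{-1}p$. Then $p=u+Mu$ and $y=u-Mu$, so (1) becomes

$$\|y\|^2\le\|p\|^2+4\kappa\, e^T(p^2-y^2)^+ .$$

Since $p^2\le 2d^2+\frac12y^2$, we get $\|y\|^2\le(4+16\kappa)\|d\|^2$. This proves (2) for $R$.

Taking $p=\Sigma y+b$ gives the assertion on $R_\Sigma$, and transposition gives it for $(R^T)_\Sigma$. Finally, if $y=R^Tp$, write $p=\Sigma y+b$ with $|\Sigma|\le\frac12$ and $|b|=d$. Then (2) follows for $R^T$. □

## 3. Averaging over Ellipses

We begin with an explicit bound that illustrates the method.

**Proposition 1.** Let $\lambda\ne0$ be an eigenvalue of a $P_*(\kappa)$-matrix, and suppose that $\varphi=\pi-|\arg\lambda|<\pi/2$. Then $4\kappa(\tan\varphi-\varphi)\ge\pi$.

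**Proof.** Let $Mv=\lambda v$, and consider the ellipse $u=\operatorname{Re}(\exp(\mathrm it)v)$ with $t$ uniform on $[0,2\pi]$. The product $u_i(Mu)_i$ is distributed as $\frac12|\lambda||v_i|^2(\cos t-\cos\varphi)$. The last factor has mean $-\cos\varphi$, and its positive part has mean $(\sin\varphi-\varphi\cos\varphi)/\pi$. Averaging (1) gives the claim. □

To treat several ellipses at once, let $y^1,y^2,\dots$ be finitely many complex vectors. Their *Gaussian combination* is $Y=\operatorname{Re}\sum_l g_ly^l$, where the real and imaginary parts of the $g_l$ are independent standard normal variables. Thus $\mathbb EY^2=\sum_l|y^l|^2$. When triples of vectors are combined, we use the same $g_l$ for all three members. Linear relations with real coefficients are then preserved.

**Lemma 2.** Let $X,Y$ be centered, jointly Gaussian scalars with standard deviations $\xi$ and $a>0$.

(i) For all $f,y\in\mathbb R$,

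$$\mathbb E\Big[\big((|f+X|-\tfrac1{16}|y+Y|)^+\big)^2\Big]\le C(|f|+\xi)^3/a.$$

(ii) If $\xi\le a/4$, then $\Pr(|X|>\frac12|Y|)\le3\xi/a$.

**Proof.** Write $X=\rho Y+X_0$, where $X_0$ is independent of $Y$, $|\rho|\le\xi/a$ and $\mathbb EX_0^2\le\xi^2$.

For (i), condition on $X_0$. On the event $la\le|Y|<(l+1)a$, we have $|f+X|\le r_l:=|f|+|X_0|+(l+1)\xi$. The integrand is then at most $r_l^2$, and it vanishes unless $|y+Y|<16r_l$. The density of $Y$ there is at most $\exp(-l^2/2)/a$. Hence the conditional expectation is at most $(32/a)\sum_{l\ge0}r_l^3\exp(-l^2/2)$. Averaging over $X_0$ proves (i).

The event in (ii) implies $|Y|<4|X_0|$. This has probability at most $8\,\mathbb E|X_0|/(a\sqrt{2\pi})\le3\xi/a$. □

Whenever we apply this lemma coordinatewise, a coordinate with $a=0$ also has $f=\xi=0$ and contributes nothing. The next lemma extends (2) to complex vectors.

**Lemma 3.** Let $\delta=1/300$. Suppose that finitely many complex vectors satisfy $y^l=T(f^l+b^l)$, and put $a=(\sum_l|y^l|^2)^{1/2}$. Assume that

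$$\Big(\sum_l|f^l|^2\Big)^{1/2}\le(\eta+\chi)a,\qquad \eta,\chi\in\mathbb R^n_+,\qquad e^T\chi\le\delta .$$

Then

$$\|a\|^2\le CK^2\Big(\sum_l\|b^l\|^2+\sum_i\eta_i^3a_i^2\Big).$$

**Proof.** Let $(Y,X,B)$ be the Gaussian combination of the triples $(y^l,f^l,b^l)$, and let $S=\{i:\chi_i\ge\eta_i\}$. By Lemma 2(ii), outside an event of probability at most $6\delta=1/50$, we have $|X_i|\le\frac12|Y_i|$ for all $i\in S$.

By Lemma 2(i) and Markov's inequality, outside another event of probability at most $1/50$,

$$\|B\|^2+\sum_{i\notin S}\big((|X_i|-\tfrac12|Y_i|)^+\big)^2\le C\Big(\sum_l\|b^l\|^2+\sum_i\eta_i^3a_i^2\Big).$$

Since $\mathbb E\|Y\|^4\le3\|a\|^4$, the Paley–Zygmund inequality gives $\|Y\|^2\ge\frac12\|a\|^2$ with probability at least $1/12$. Some outcome therefore has all three properties. Applying (2) to $Y=T(X+B)$ at this outcome completes the proof. □

## 4. Analysis in the Complex Domain

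### 4.1. Analysis of the Newton Matrix

Fix $\theta$ with $0<\theta\le1/32$ and $K\theta^2\le\frac12$. A *base* is a real diagonal matrix $\Sigma$ with $|\Sigma|\le\theta$. A *resonance* of $T$ with *profile* $\alpha\in\mathbb R^n_+$ consists of a base $\Sigma$ and centered, jointly Gaussian real vectors $Y,X,B$ such that

$$Y=T(\Sigma Y+X+B),\quad \mathbb EY^2\ge\alpha^2,\quad \mathbb EX^2\le\theta^2\alpha^2,\quad \mathbb E\|B\|^2\le\theta^3\|\alpha\|^2. \tag{3}$$

The main estimate says that profiles for $R$ and for $R^T$ are nearly orthogonal.

**Lemma 4.** Let $\alpha$ and $\alpha'$ be profiles of resonances of $R$ and $R^T$, respectively, possibly with different bases. Then

$$\alpha^T\alpha'\le C_1K\theta^2\big(\ln(1/\theta)\big)^{1/4}\,\|\alpha\|\,\|\alpha'\| .$$

**Proof.** We may scale so that $\|\alpha\|=\|\alpha'\|=1$. Mark the data of the second resonance with primes. Put

$$a=(\mathbb EY^2)^{1/2},\qquad a'=(\mathbb EY'^2)^{1/2},\qquad \omega=a^Ta',\qquad S=\{i:a_i\le a_i'\}.$$

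We use only Lemma 1, which is symmetric in $R$ and $R^T$. So we may assume that $\sum_{i\in S}a_ia_i'\ge\omega/2$. Note that $\|a_S\|^2\le\omega$. Since $Y=R_\Sigma(X+B)$, we also have $\|a\|\le2K\theta\le1/\theta$. Set $\Lambda=\sqrt{10\ln(1/\theta)}$ and $t=8\Lambda\theta$.

Fix an outcome of $(Y',X',B')$, let $\sigma=\operatorname{sign}Y'$, and define

$$f=t\sigma a_S,\qquad h(y)=\tfrac18\sigma\,(|y|-\Lambda a)^+ .$$

By (2), every solution of $y=\lambda R(\Sigma y+f+h(y))$ with $0\le\lambda\le1$ has $\|y\|\le K\|f\|$. The Leray–Schauder theorem therefore gives a real vector $y$ with

$$y=R(\Sigma y+f+h(y)). \tag{4}$$

We first bound $\|y\|$ from above. Adding (3) and (4) gives $y+Y=Rp$, where

$$p=\Sigma(y+Y)+f+X+h(y)+B.$$

Since $|h(y)|\le\frac18|y+Y|+(|Y|-\Lambda a)^+$, we have

$$(|p|-\tfrac12|y+Y|)^+\le(|f+X|-\tfrac1{16}|y+Y|)^++(|Y|-\Lambda a)^++|B| .$$

Take expectations over $(Y,X,B)$, with $y$ and $f$ fixed. By Lemma 2(i), the expected squared norm of the first term on the right is at most $C(t^3\|a_S\|^2+\theta^3)$. That of the second is at most $\|a\|^2\exp(-\Lambda^2/2)\le\theta^3$, and that of the third is at most $\theta^3$. As $Y$ is centered, (2) yields

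$$\|y\|\le\big(\mathbb E\|y+Y\|^2\big)^{1/2}\le H:=CKt^{3/2}\sqrt{1+\omega}. \tag{5}$$

Next we pair (4) with the equation for $Y'$. This gives

$$Y'^T(f+h(y))=\big((\Sigma'-\Sigma)Y'+X'+B'\big)^Ty .$$

Let $g=(|y|-\Lambda a)^+$ and $V=2\theta|Y'|+|X'|$. The left side equals $t\,a_S^T|Y'|+\frac18|Y'|^Tg$. The right side is at most $\Lambda a^TV+V^Tg+\|B'\|\|y\|$. Using $0\le g\le|y|$, $2\theta\le\frac1{16}$ and (5), we obtain

$$t\,a_S^T|Y'|-\Lambda a^TV\le H\Big(\big\|(|X'|-\tfrac1{16}|Y'|)^+\big\|+\|B'\|\Big).$$

This inequality no longer involves $y$, and it holds for every outcome of $(Y',X',B')$. The expectation of its left side is at least

$$\sqrt{2/\pi}\,\big(t\omega/2-3\Lambda\theta\omega\big)=\sqrt{2/\pi}\,\Lambda\theta\omega .$$

By Lemma 2(i), the expectation of its right side is at most $CH\theta^{3/2}$. Hence

$$\omega/\sqrt{1+\omega}\le CK\theta^2\sqrt\Lambda .$$

The left side increases with $\omega$, and $\alpha^T\alpha'\le\min\{\omega,1\}$. This proves the lemma. □

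An eigenvalue of $R$ of modulus at least $1/\theta$ produces resonances of both $R$ and $R^T$. Their profiles, however, may be almost orthogonal. The next lemma overcomes this by assembling profiles that must overlap.

**Lemma 5.** Let $\Sigma_1,\dots,\Sigma_J$ be bases, let $m$ be a probability vector, and assume that

$$C_1K\theta^2\big(\ln(1/\theta)\big)^{1/4}\le1/(3J). \tag{6}$$

Then there is a set $S$ with $m(S):=\sum_{i\in S}m_i\ge\frac13$ that has the following property. For every $j$ and every complex diagonal $Z$ supported on $S$ with $|Z|\le\theta$, the matrix $I-R(\Sigma_j+Z)$ has an inverse of norm at most $2K$.

**Proof.** Suppose that every set $S$ with $m(S)\ge\frac13$ admits a violating pair $(j,Z)$. We claim that, for this pair and either choice of $T$, there are complex $y,b$ with

$$y=T\big((\Sigma_j+Z)y+b\big),\qquad\|b\|<\theta^{3/2}\|y_S\|. \tag{7}$$

Otherwise, every solution of the equation in (7) satisfies

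$$\|y\|=\|T_{\Sigma_j}(Zy+b)\|\le2K\theta^{-1/2}\|b\|.$$

With $U=\Sigma_j+Z$, it follows that $T_U$, and hence $R_U$, exists and has norm at most $2K\theta^{-1/2}$. Then $(I-RU)^{-1}=I+R_UU$ has norm at most $1+4K\sqrt\theta\le2K$, a contradiction.

Now take $T=R$, start with the vector $r=m$, and let $S=\{i:r_i>0\}$. While $m(S)\ge\frac13$, repeat the following step. Choose $(j,Z,y,b)$ as in (7) for the current $S$. Scale $(y,b)$ so that $|y_S|^2\le r$, with equality at some index of $S$. Subtract $|y_S|^2$ from $r$, and update $S$. Each step removes an index, so the process stops.

Let $\alpha_j^2$ be the sum of the vectors subtracted in the steps that used $\Sigma_j$. The Gaussian combination of the triples $(y,Zy,b)$ from those steps is a resonance of $R$ with profile $\alpha_j\ge0$. Moreover, $\sum_j\alpha_j^2\le m$, with equality on a set of mass greater than $\frac23$.

The same process for $R^T$ gives profiles $\alpha'_j$. The two sets of equality intersect in mass greater than $\frac13$. On this intersection, both $\sum_j\alpha_j$ and $\sum_j\alpha_j'$ are at least $\sqrt m$. By Lemma 4, (6) and the Cauchy–Schwarz inequality,

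$$\frac13<\sum_{j,l}\alpha_j^T\alpha_l'\le\frac1{3J}\Big(\sum_j\|\alpha_j\|\Big)\Big(\sum_l\|\alpha_l'\|\Big)\le\frac13 .$$

This contradiction completes the proof. □

From now on, let $k=\lceil\log_2(2K)\rceil$ and

$$\theta=c_0K^{-1/2}(\ln K)^{-2}.$$

For a sufficiently small absolute constant $c_0$, the standing assumptions on $\theta$ hold, and so does (6) for all $J\le(2k+1)^2$.

**Lemma 6.** If $Z$ is complex diagonal and $|Z|\le2^{-194}\theta$, then $\|(RZ)^l\|\le2K\,2^{-l}$ for all $l\ge0$.

**Proof.** Define

$$N_l=\max_{\zeta\in\mathbb C^n,\ |\zeta|\le e}\|(R\operatorname{diag}\zeta)^l\|,\qquad W=\max_{1\le l\le k}\big(N_l/(2K)\big)^{1/l}.$$

The sequence $N_l$ is submultiplicative, and $N_k\le(2W)^k$. Therefore

$$N_l\le2K(2W)^l\qquad\text{for all }l\ge0. \tag{8}$$

It suffices to prove $W\theta\le2^{192}$. Suppose the contrary.

Choose $j\le k$ attaining the maximum that defines $W$. Choose complex unit vectors $u,v$ and $\zeta$ with $|\zeta|\le e$ so that the homogeneous polynomial $P(\xi)=u^T(R\operatorname{diag}\xi)^jv$ satisfies $P(\zeta)=N_j=2KW^j$. Put

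$$m_i=\frac{\zeta_i\,\partial_iP(\zeta)}{jP(\zeta)} .$$

Multiplying $\zeta_i$ by a number of modulus at most one cannot increase $|P|$. Hence $m_i$ is real and nonnegative. Euler's identity gives $\sum_im_i=1$.

Let $\epsilon=2^{-28}$, $h=\epsilon/W$ and $d=2j$. Consider the matrices

$$\Sigma(\sigma,\tau)=\operatorname{diag}(\sigma\operatorname{Re}\zeta+\tau\operatorname{Im}\zeta).$$

For $(\sigma,\tau)$ in the grid $\{0,h/d,2h/d,\dots,h\}^2$, these are $(2j+1)^2$ bases. Let $S$ be the set given by Lemma 5 for these bases and $m$. Define

$$F(t)=\frac{P(\zeta+t\zeta_S)}{P(\zeta)}=\sum_{a=0}^jF_at^a .$$

Then $|F(t)|\le1$ on the disc $|1+t|\le1$, and $F_1=j\,m(S)\ge j/3$. We shall show that

$$|F_a|\le20^{-j}\qquad\text{for }j/4\le a\le j. \tag{9}$$

Fix such an $a$. Let $g(\sigma,\tau)$ be the coefficient of $t^a$ in

$$u^T\big(I-R(\Sigma(\sigma,\tau)+t\operatorname{diag}\zeta_S)\big)^{-1}v .$$

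By Lemma 5 and Cauchy's estimate, $|g|\le2K\theta^{-a}$ on the grid.

The Neumann series gives $g=\sum_{l\ge0}g_l$ on $[0,h]^2$, where $g_l$ is a homogeneous polynomial of degree $l$. By construction,

$$g_{j-a}(1,\mathrm i)=2KW^jF_a .$$

By (8) and Cauchy's estimate on $|t|=2h$, we have $|g_l|\le2K(4W)^a(8\epsilon)^l$ on $[0,h]^2$. Thus the polynomial $\sum_{l\le d}g_l$ is bounded on the grid by

$$2K\big(\theta^{-a}+(4W)^a(8\epsilon)^d\big).$$

The absolute values of the coefficients of all the Lagrange polynomials for the nodes $0,1/d,\dots,1$ sum to at most

$$\sum_{i=0}^d\frac{(2d)^d}{i!\,(d-i)!}=\frac{(4d)^d}{d!}\le11^d .$$

Interpolate $\sum_{l\le d}g_l(h\sigma,h\tau)$ in both variables, and note that $11^{2d}\le2^{14j}$. Evaluating the part of degree $j-a$ at $(1,\mathrm i)$ gives

$$h^{j-a}W^j|F_a|\le2^{14j}\big(\theta^{-a}+(4W)^a(8\epsilon)^{2j}\big).$$

Consequently,

$$|F_a|\le2^{14j}\epsilon^{-j}\big((W\theta)^{-j/4}+(256\epsilon^2)^j\big)\le2\cdot64^{-j},$$

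which proves (9).

If $j\le4$, then (9) contradicts $F_1\ge j/3$. If $j>4$, the polynomial $\sum_{a<j/4}F_at^a$ is bounded by $1+2^{j+1}20^{-j}\le1.2$ on the disc $|1+t|\le1$. Bernstein's inequality bounds its derivative on this disc by its degree times its maximum modulus. Hence $F_1\le0.3j$, again a contradiction. □

**Theorem 1.** There is an absolute constant $c_1>0$ with the following property. Let $M$ be a $P_*(\kappa)$-matrix of any order, and put

$$\vartheta=\frac{c_1}{(1+\kappa)^{1/4}\ln^2(2+\kappa)} .$$

(a) If $D$ is complex diagonal, with $D_{ii}\neq0$ and $|\arg D_{ii}|\le\vartheta$ for all $i$, then $M+D$ is nonsingular. In particular, every nonzero eigenvalue $\lambda$ of $M$ satisfies $|\arg\lambda|<\pi-\vartheta$.

(b) If $E$ is complex diagonal and $|E|\le\vartheta$, then

$$\big\|\big((I+M)^{-1}E\big)^l\big\|\le C(1+\kappa)2^{-l}\qquad\text{for all }l\ge0 .$$

**Proof.** Choose $c_1$ so that $2\vartheta\le2^{-194}\theta$ for all $\kappa$. Let $|E|\le2\vartheta$ and $Z=-E(2I+E)^{-1}$. Then $|Z|\le2\vartheta$, so Lemmas 6 and 1 give $\|R_Z\|\le4K^2$. Since $(I+M)^{-1}=\frac12(I+R)$, we have

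$$M+I+E=\tfrac12(2I+E)(I-ZR)(I+M).$$

This matrix is therefore nonsingular, and its inverse

$$(I+ZR_Z+R_Z)(2I+E)^{-1}$$

has norm at most $CK^2$. The same type of bound holds for

$$\big(I+(I+M)^{-1}E\big)^{-1}=I-(M+I+E)^{-1}E .$$

For $|E|\le\vartheta$, apply this bound to $tE$ with $|t|\le2$. Cauchy's estimate then gives (b).

For (a), replace $M$ by the $P_*(\kappa)$-matrix $|D|^{-1/2}M|D|^{-1/2}$ and take $E=D|D|^{-1}-I$, for which $|E|\le\vartheta$. The eigenvalue bound is the case $D=-\lambda I$. □

The Newton matrix at a positive point $(x,s)$ is $M+\operatorname{diag}(s/x)$. Part (b) shows how long a factorization of this matrix remains useful.

**Corollary 1.** Let $M$ be a $P_*(\kappa)$-matrix, and let $D,D'$ be positive diagonal with $|D'D^{-1}-I|\le\vartheta$. Then the iteration

$$u^{l+1}=u^l+(M+D)^{-1}\big(b-(M+D')u^l\big)$$

converges to $u^*=(M+D')^{-1}b$, and

$$\|D^{1/2}(u^l-u^*)\|\le C(1+\kappa)2^{-l}\,\|D^{1/2}(u^0-u^*)\| .$$

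**Proof.** Each step multiplies the scaled error by $-(I+D^{-1/2}MD^{-1/2})^{-1}(D'D^{-1}-I)$. Apply Theorem 1(b). □

### 4.2. Analysis of the Central Path

Along the complex central path, some entries of the scaling may leave the sector of Theorem 1. The next lemma shows that the perturbations generated by the path itself are nevertheless harmless.

**Lemma 7.** Let $\beta=c/K$, where $c$ is a sufficiently small absolute constant. Let $y(t)$, $0\le t\le1$, be a continuous curve in $\mathbb C^n$ with $y(0)=0$. Suppose that for each $t$ there are $b,f$ with

$$y(t)=R(b+f),\qquad\|b\|\le\beta,\qquad|f|\le|y(t)|^2 . \tag{10}$$

Then, for every complex diagonal $Z$ with $|Z|\le|y(1)|$, the matrix $R_Z$ exists and $\|R_Z\|\le C_2K$.

**Proof.** Fix $t$ and write $y=y(t)$. Suppose that $u=R^T(Zu+d)$, where $|Z|\le|y|$. For $v\in\mathbb C^n$, define

$$a=\sqrt{|u|^2+|v|^2},\qquad \Phi(v)=\bar y\,a\Big(2e+\frac{\delta\,a|y|}{\beta\|a\|}\Big),$$

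with $\Phi(v)=0$ if $a=0$. Here $\bar y$ is the complex conjugate and $\delta=1/300$. The map $\Phi$ is jointly continuous in $(y,u,v)$. We claim that

$$v=R^T\Phi(v)\quad\Longrightarrow\quad\|a\|\le C_2K\|d\| . \tag{11}$$

We may assume that $a\ne0$. Pairing the equation for $v$ with (10) gives $\Phi(v)^Ty=v^T(b+f)$. The right side has modulus at most $\beta\|a\|+\sum_ia_i|y_i|^2$. Therefore

$$\sum_ia_i|y_i|^2+\frac{\delta}{\beta\|a\|}\sum_ia_i^2|y_i|^3\le\beta\|a\| . \tag{12}$$

Put $\chi=\delta\,a|y|^2/(\beta\|a\|)$. By (12), $e^T\chi\le\delta$. Also

$$\sqrt{|Zu|^2+|\Phi(v)|^2}\le(3|y|+\chi)a .$$

Apply Lemma 3 to the triples $(u,Zu,d)$ and $(v,\Phi(v),0)$, and use (12) again. This gives

$$\|a\|^2\le CK^2\Big(\|d\|^2+27\sum_ia_i^2|y_i|^3\Big)\le CK^2\Big(\|d\|^2+\frac{27\beta^2}{\delta}\|a\|^2\Big).$$

For small $c$, the last term can be absorbed on the left. This proves (11).

Now let $|Z|\le|y(1)|$ and $u=R^T(Zu+d)$. We deform the map $v\mapsto v-R^T\Phi(v)$ in two stages. First replace $(u,d)$ by $(0,0)$ and let $y$ run from $y(0)$ to $y(1)$. Then keep $y=y(1)$ and use $(\lambda u,\lambda d)$, with $\lambda$ running from $0$ to $1$.

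The initial map is the identity. By (11), all zeros remain in a fixed ball throughout the deformation. By homotopy invariance of the Brouwer degree, the final map has a zero. Hence $\|u\|\le\|a\|\le C_2K\|d\|$.

The case $d=0$ shows that $I-R^TZ$ is nonsingular. The general case bounds $(R^T)_Z$, and transposition bounds $R_Z$. □

**Theorem 2.** There is an absolute constant $c_2\in(0,1)$ with the following property. Let $z=(x,s)$ be a strictly feasible point of a $P_*(\kappa)$-LCP, and let $\nu=\min_ix_is_i$. On the set

$$\Big\{h\in\mathbb C^n:\ \|h/\sqrt{xs}\|<c_2\sqrt{\nu/(1+\kappa)}\Big\}$$

there is a holomorphic map $z(h)=(x(h),s(h))$ such that $z(0)=z$ and

$$s(h)=Mx(h)+q,\qquad x(h)s(h)=xs+h,\qquad\|z(h)-z\|_z\le\tfrac12\sqrt\nu .$$

For real $h$, the point $z(h)$ is real and strictly feasible.

**Proof.** Introduce the scaled quantities

$$u=\sqrt{\frac{s}{\nu x}}\,(x(h)-x),\quad v=\sqrt{\frac{x}{\nu s}}\,(s(h)-s),\quad w=\sqrt{\frac{xs}\nu}\ge e,\quad g=\frac h{\sqrt{\nu xs}} .$$

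Replace $M$ by $DMD$ with $D=\operatorname{diag}\sqrt{x/s}$. The equations become $v=Mu$ and $(w+u)(w+v)=w^2+wg$. With $p=u+v$ and $y=u-v$, they hold if

$$y=Rp,\qquad p=\psi(y,g):=2w\Big(\sqrt{e+g/w+y^2/(4w^2)}-e\Big),$$

where the principal square root is used. For $|y|\le e$ and $|g|\le e/4$,

$$|\psi|\le2|g|+|y|^2,\qquad|\partial_y\psi|\le|y| . \tag{13}$$

Decrease $\beta$ by a constant factor, if necessary, so that $\beta\le\frac14$ and $C_2K\beta\le\frac12$. Let $\|g\|<\beta/2$. Starting from $y(0)=0$, follow the solution of $y=R\psi(y,tg)$ by the differential equation

$$\dot y=R_Z\big(g\,\partial_g\psi(y,tg)\big),\qquad Z=\operatorname{diag}\partial_y\psi(y,tg).$$

As long as $\|y\|<1$, (13) shows that every initial piece of this curve satisfies (10), with $|b|\le2|g|$.

Lemma 7 now gives two bounds. First, $(I-RZ)^{-1}=I+R_ZZ$ stays bounded. Second, writing $f=Z'y$ with $|Z'|\le|y|$, we get

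$$\|y\|=\|R_{Z'}b\|\le2C_2K\|g\|\le\tfrac12 .$$

The solution thus stays in a compact subset of the domain of the differential equation, and it extends to $t=1$. The equation is holomorphic in $(y,g)$, so $y(1)$ is holomorphic in $g$. It is real when $g$ is real.

Finally,

$$\|u\|^2+\|v\|^2=\tfrac12(\|p\|^2+\|y\|^2)\le CK^2\|g\|^2 .$$

Choose $c_2$ so that $\|g\|<\beta/2$ and the last expression is at most $\frac14$ on the stated set. Positivity for real $h$ follows from $w\ge e$. □

We apply the theorem to the curve that the predictor step of [7] approximates. In the wide neighborhood $\mathcal N^-_{2,\tau}(\alpha)$ used there, one may take $\gamma=(1-\alpha)\tau$ below.

**Corollary 2.** Consider a strictly feasible $P_*(\kappa)$-LCP of order $n$.

(a) The central path extends holomorphically to the sector $|\arg\mu|<c_2/\sqrt{(1+\kappa)n}$.

(b) Let $z=(x,s)$ be strictly feasible, with $\mu=x^Ts/n$ and $\nu=\min_ix_is_i\ge\gamma\mu>0$. Put $\rho=c_2\sqrt{\gamma/((1+\kappa)n)}$. Let $z(t)$ be the feasible curve through $z$ with $x(t)s(t)=(1-t)xs$. Then

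$$\|z^{(l)}(0)\|_z\le\tfrac12\,l!\,\sqrt\nu\,\rho^{-l}\qquad\text{for all }l\ge1 .$$

For $0\le t\le\rho/2$, its Taylor polynomial $(\hat x(t),\hat s(t))$ of any order $r\ge1$ is strictly feasible and satisfies

$$\|\hat x(t)\hat s(t)-(1-t)xs\|\le\tfrac12\,r\nu\,(t/\rho)^{r+1}.$$

**Proof.** Take $h=-t\,xs$ in Theorem 2. Then $z(t)$ is holomorphic for $|t|<\rho$, and Cauchy's estimate bounds its derivatives.

For $0\le t\le\rho/2$, the Taylor polynomial differs from $z$ by at most $\frac12\sqrt\nu$ in the local norm, so it is positive. Its residual consists of terms of degrees $l>r$. For each such $l$ there are at most $r$ terms, each of norm at most $\frac14\nu(t/\rho)^l$. Summation proves (b).

On the central path we may take $\gamma=1$. This gives an extension to the disc $|\mu-\mu_0|<\rho\mu_0$ for every $\mu_0>0$. The extensions agree on real intervals, and hence on the intersections of the discs. The discs cover the sector in (a). □

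For $l=2$ and fixed $\gamma$, the bound is $O((1+\kappa)n\sqrt\mu)$. The corresponding estimate in [7] is $O((1+\kappa)^{3/2}n\sqrt\mu)$.

## 5. Extremal Examples

Here we show that neither exponent can be improved. The first example comes from a discounted walk on a cycle. The handicap of matrices arising from discounted games was studied by Hansen and Ibsen-Jensen [5].

**Theorem 3.** For every $n\ge4$, there is a $P_*(2n^4)$-matrix of order $n$ with an eigenvalue $\lambda$ such that $|\lambda|=1$ and $\pi-|\arg\lambda|\le7/n$. Hence, for every $\kappa\ge512$, some $P_*(\kappa)$-matrix has a nonzero eigenvalue with $\pi-|\arg\lambda|\le11\kappa^{-1/4}$.

**Proof.** Let $Q$ be the cyclic shift, $(Qw)_i=w_{i+1}$. Put $\epsilon=n^{-2}$ and

$$M=\big((1+\epsilon)I-Q\big)\big((1+\epsilon)I-Q^T\big)^{-1}.$$

Every real pair $(u,v)$ with $v=Mu$ has the form

$$u_i=\epsilon w_i+d_{i-1},\qquad v_i=\epsilon w_i-d_i,\qquad d_i=w_{i+1}-w_i .$$

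It follows that

$$u^Tv=\epsilon^2\|w\|^2+\epsilon\|d\|^2-\sum_id_{i-1}d_i\ge-\|d\|^2 .$$

By continuity, we may assume that the entries of $w$ are distinct. Call $i$ a peak if $w_i$ is a positive local maximum or a negative local minimum. At a peak, $u_iv_i\ge\epsilon^2w_i^2$.

Split the cycle into maximal monotone runs. In each run, an endpoint $i$ of largest modulus is a peak, and the squared increments along the run sum to at most $4w_i^2$. Each peak belongs to two runs. Therefore

$$\|d\|^2\le8\epsilon^{-2}\sum_i(u_iv_i)^+,$$

which proves (1) with $\kappa=2n^4$.

Let $\xi=2\pi/n$. The number

$$\lambda=\frac{1+\epsilon-\exp(\mathrm i\xi)}{1+\epsilon-\exp(-\mathrm i\xi)}$$

is an eigenvalue of $M$ of modulus one. Since $\sin\xi\ge4/n$,

$$\pi-|\arg\lambda|=2\arctan\Big(\tan\frac\xi2+\frac\epsilon{\sin\xi}\Big)\le\xi+\frac{2\epsilon}{\sin\xi}\le\frac7n .$$

For the last assertion, take $n=\lfloor(\kappa/2)^{1/4}\rfloor$. □

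For this matrix, $|1+\lambda|\le7/n$. With $D=I$ and $D'=(1+t)I$, the iteration matrix of Corollary 1 thus has spectral radius greater than one as soon as $t>7/n$. So the range in that corollary is also optimal up to the logarithmic factor.

**Theorem 4.** For all $n\ge2$ and $\kappa\ge0$, there is a strictly feasible $P_*(\kappa)$-LCP of order $n$ whose central path has a branch point $\mu^*$ with

$$0<\arg\mu^*\le\frac{2}{\sqrt{(1+4\kappa)(n-1)}} .$$

**Proof.** Put $A=2\sqrt{(1+4\kappa)(n-1)}$ and

$$M=\begin{pmatrix}I_{n-1}&0\\ \frac A{n-1}e^T&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\-A\end{pmatrix}.$$

For $u=(u',u_n)$, the first $n-1$ products $u_i(Mu)_i$ are nonnegative and sum to $\|u'\|^2$. The last product is at least

$$-\frac{A^2\|u'\|^2}{4(n-1)}=-(1+4\kappa)\|u'\|^2 .$$

Thus (1) holds. The point $x=s=e$ is strictly feasible.

On the central path, $x_i=s_i=\sqrt\mu$ for $i<n$, and

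$$(x_n+s_n)^2=A^2(\sqrt\mu-1)^2+4\mu .$$

The right side has a simple zero at $\sqrt{\mu^*}=A/(A-2\mathrm i)$. This is a branch point, and $\arg\mu^*=2\arctan(2/A)\le4/A$. □

## 6. Conclusions

We proved a version of Kellogg's theorem for $P_*(\kappa)$-matrices in which the order of the matrix is replaced by $(1+\kappa)^{1/4}$, up to a logarithmic factor, and we showed that this exponent is optimal. We also found the worst-case sector of analyticity of the central path of a strictly feasible problem, up to an absolute constant. Its half-angle is $\Theta(1/\sqrt{(1+\kappa)n})$, so Taylor arcs converge over steps longer by a factor of order $\sqrt{1+\kappa}$ than the recursive derivative estimates guarantee.

The constants were not optimized, and $c_1$ is very small. For moderate handicaps, Proposition 1 gives the better eigenvalue bound. We do not know whether the logarithmic factor in Theorem 1 can be removed.
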